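# Discounted Quotas for Competition in Age of Information: Order-Optimal Worst-Case Efficiency at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ content platforms that share a delivery network and trade their ages of information (AoI) against their sampling costs. Hao and Duan gave a trigger mechanism with approximation ratio $N/(N-1)$, assuming one platform with a private two-valued cost, equal mean costs, and a large discount factor $\delta$. We let any number $k$ of platforms have private costs, drawn independently across platforms and rounds from known finite distributions. For every $\delta\in(0,1)$, a sampling quota enforced by the network keeps every Nash equilibrium within a factor $1+\min\{1/8,1-\delta\}$ of the social optimum. If no private platform's mean cost exceeds a publicly known cost, the excess over one is multiplied by $k/N$. In the setting of Hao and Duan, the ratio is at most $1+(1-\delta)/(4N)$. Without enforcement, some perfect public equilibrium of the original repeated game meets the same bounds, using off-path punishments of unbounded size. Finally, for every $\delta$, $N$ and $k\ge1$, some instance with equal mean costs forces an excess of order $(1-\delta)k/N$ on every non-monetary mechanism with simultaneous sampling decisions.

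**Index Terms.** Age of information, network externalities, repeated games, non-monetary mechanisms, price of anarchy.

## I. Introduction

A platform that reports news or traffic conditions keeps its content fresh by buying samples from a crowd. When several platforms use the same delivery network, each update can preempt a competitor's update. Each platform therefore samples more than is socially desirable. The Internet service provider (ISP) would like to correct this without charging for updates, although it cannot see the platforms' changing costs.

Hao and Duan [1] formulated this problem and showed that the price of anarchy is infinite. Their main result under incomplete information [1, Props. IV.4–IV.5] concerns one platform with a private two-valued cost. Their mechanism has that platform sample at a constant rate. For large $\delta$ and equal mean costs, the approximation ratio is $N/(N-1)$. A constant rate discards the private information, so the loss persists as $\delta\to1$. Later work on AoI treats time-varying private information with payments [2].

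Repeated games offer general tools for this problem. Folk theorems give efficiency in the limit $\delta\to1$ [3], [4]. Quotas that link decisions across rounds are studied in [5], and discounted quotas in [6]. We follow the plan of Escobar and Toikka [4]: first let every player secure a target payoff, then make the mechanism self-enforcing. Individual guarantees also underlie the mechanisms in [7], whose transfer-free example loses order $\sqrt T\ln T$ over $T$ rounds.

Sharp rates are known for repeated allocation of a single item by a planner [8], [9]. There the optimal loss is $\Theta(1-\delta)$ for densities bounded above and below, and $\Theta(\sqrt{1-\delta})$ for generic discrete distributions. Those results concern a designated equilibrium, their constants depend on the distributions, and they do not cover the sampling game. Our $O(1-\delta)$ bound has an absolute constant and holds in every equilibrium of the quota mechanism.

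The contributions are as follows. All assume independent costs with known finite distributions.

- *Price of anarchy under enforced quotas.* In Section III, the ISP limits each platform's discounted total sampling rate. Each platform can then secure nearly its socially optimal cost, even if all the others collude. This gives the ratio $1+\min\{1/8,1-\delta\}$ for all $N$, $k$ and $\delta$. The main new step is a layered sampling rule whose reciprocal rate is controlled by a martingale.
- *Trigger-and-punishment for every discount factor.* In Section IV, we obtain the same bounds in an equilibrium of the game of [1], where nothing is enforced and only the total rate is observed. In the setting of [1], this replaces $N/(N-1)$ by $1+(1-\delta)/(4N)$ and removes the threshold on $\delta$. The punishment may escalate without bound. Reversion to one-shot competition suffices if $\delta$ is large, individual rates are observed, and every platform prefers the optimum to competition.
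- *A lower bound of the same order.* In Section V, we show that for equal mean costs the best worst-case ratio is $1+\Theta((1-\delta)k/N)$, among non-monetary mechanisms with simultaneous sampling. The implied constants are absolute, but they do not match.

## II. System Model and Preliminary Results

There are $N\ge2$ platforms and a preemptive last-come-first-served network of bandwidth $\mu>0$. Platform $i$ samples at rate $\lambda_i>0$ with unit cost $c_i$. Write $\lambda_{-i}=\sum_{j\ne i}\lambda_j$. As in [1], its AoI and total cost are

$$
\Delta_i=\frac{\mu+\lambda_{-i}}{\mu\lambda_i}+\frac1\mu,\qquad \pi_i=\Delta_i+c_i\lambda_i. \tag{1}
$$

### A. Repeated Game under Incomplete Information

Rounds are indexed by $t=0,1,\dots$. The costs $c_{i,t}$ are independent across platforms and rounds. Each platform has a fixed, commonly known cost distribution with finite support in $(0,\infty)$. We call a platform *public* if its cost is constant and *private* otherwise. Let $k$ be the number of private platforms.

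In each round, every platform learns its own cost, and then all choose their rates simultaneously. Afterwards each platform can recover the total rate from its own AoI. With $w_t=(1-\delta)\delta^t$, the long-term costs are

$$
\Pi_i=\mathbb E\sum_{t\ge0}w_t\pi_{i,t},\qquad \Pi=\sum_i\Pi_i .
$$

A *perfect public equilibrium* (PPE) is a profile in which each strategy uses only the public history and the platform's current cost, and is a best response after every public history.

### B. Social Optimum

We use the benchmark of [1]: the rules $\lambda_i=u_i(c_i)$ that minimize the expected one-round social cost. A minimizer exists because this cost is continuous and diverges as any rate tends to $0$ or $\infty$. Put

$$
a_i=\mathbb E\,u_i(c_i),\quad b_i=\mathbb E\frac1{u_i(c_i)},\quad S_i=\mu+\sum_{j\ne i}a_j,\quad B_i=\sum_{j\ne i}b_j .
$$

The first-order conditions are

$$
u_i(c)=\sqrt{\frac{S_i}{\mu c+B_i}} . \tag{2}
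$$

The expected costs at the optimum are

$$
\Delta_i^{**}=\frac{S_ib_i+1}{\mu},\qquad \pi_i^{**}=\Delta_i^{**}+\mathbb E[c_iu_i(c_i)],\qquad \pi^{**}=\sum_i\pi_i^{**}. \tag{3}
$$

The cost $\pi_i$ is the sum of the positive *terms* $1/\lambda_i$, $1/\mu$, $c_i\lambda_i$ and $\lambda_j/(\mu\lambda_i)$ for $j\ne i$. For a term $F$, let $F^{**}$ be its value when every $\lambda_j$ is replaced by $u_j(c_j)$. The next lemma is a form of geometric programming duality [10].

**Lemma II.1.** *Let the rules $u_i$ satisfy (2). Suppose that $(c_i,\lambda_i)$ is independent of $(c_j)_{j\ne i}$ for each $i$, and that the expected social cost is finite. Then, summing over the terms of all platforms,*

$$
\mathbb E\sum_F F^{**}\ln(F/F^{**})=0 .
$$

*In particular, every solution of (2) is socially optimal.*

*Proof.* Both $\lambda_i$ and $1/\lambda_i$ are integrable, so $\ln\lambda_i$ is integrable. Write $u_j=u_j(c_j)$. The coefficient of $\ln(\lambda_i/u_i)$ in the sum is

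$$
c_iu_i+\frac{u_i}{\mu}\sum_{j\ne i}\frac1{u_j}-\frac{\mu+\sum_{j\ne i}u_j}{\mu u_i}.
$$

Given $(c_i,\lambda_i)$, its mean is $c_iu_i+u_iB_i/\mu-S_i/(\mu u_i)$, which vanishes by (2). Optimality follows from $F\ge F^{**}(1+\ln(F/F^{**}))$. ∎

## III. Discounted Quota Mechanism under Incomplete Information

In this section the ISP can refuse to carry traffic above a limit. Section IV removes this assumption.

**Definition III.1.** *The quota mechanism works as follows.*

- *Platform $i$ starts with balance $m_{i,0}=a_i$.*
- *Its balance evolves by $m_{i,t+1}=(m_{i,t}-(1-\delta)\lambda_{i,t})/\delta$. It may choose any rate that leaves the balance positive.*

Since $\delta^{t+1}m_{i,t+1}=a_i-\sum_{s\le t}w_s\lambda_{i,s}$, the allowed sequences of rates are exactly those with

$$
\sum_{t\ge0}w_t\lambda_{i,t}\le a_i. \tag{4}
$$

Define

$$
\kappa_i=\begin{cases}0&\text{if platform $i$ is public},\\ \min\{1/8,\ (1-\delta)/4\}&\text{if $c_i$ takes two values},\\ \min\{1/8,\ 1-\delta\}&\text{otherwise},\end{cases}
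\qquad \kappa=\max_i\kappa_i .
$$

**Theorem III.2 (Price of Anarchy).** *Let $\delta\in(0,1)$. Under the quota mechanism, each platform $i$ has a strategy that ensures*

$$
\Pi_i\le\pi_i^{**}+\kappa_i\Delta_i^{**} \tag{5}
$$

*against every joint strategy of the other platforms. Hence every Nash equilibrium satisfies (5) for all $i$, and*

$$
\Pi/\pi^{**}\le1+\kappa\le 1+\min\{1/8,\ 1-\delta\}.
$$

We prove the theorem in the next two subsections.

### A. Protection against the Other Platforms

A quota limits how much the others sample, but not when. They could concentrate their traffic in rounds where platform $i$ is likely to sample slowly. The next lemma controls the harm from such timing.

Fix $i$. Let $\mathcal F_t$ be generated by everything that happens before round $t$, together with the other platforms' costs and rates in round $t$. Then $c_{i,t}$ is independent of $\mathcal F_t$.

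**Lemma III.3.** *Suppose that $\mathbb E[1/\lambda_{i,t}\mid\mathcal F_t]\le G_t$ for a nonnegative $(\mathcal F_t)$-martingale with constant $G_0$. If the other platforms obey (4), then*

$$
\mathbb E\sum_tw_t\Delta_{i,t}\le\frac{S_iG_0+1}{\mu}.
$$

*Proof.* The variable $Y_t=\mu+\lambda_{-i,t}$ is $\mathcal F_t$-measurable, and $\sum_tw_tY_t\le S_i$ on every path. For each $T$,

$$
\mathbb E\sum_{t\le T}\frac{w_tY_t}{\lambda_{i,t}}
\le\mathbb E\sum_{t\le T}w_tY_tG_t
=\mathbb E\Big[G_T\sum_{t\le T}w_tY_t\Big]\le S_iG_0 .
$$

Let $T\to\infty$ and use (1). ∎

### B. Sampling Rule Design for Any $\delta$

We now need a rule that obeys (4) on every path and has $G_0$ close to $b_i$. We drop the index $i$ and write $u=u_i(c_i)$. Let $v_1<\dots<v_n$ be the values of $u$, and put $v_0=0$. For $1\le l\le n$, define

$$
d_l=v_l-v_{l-1},\qquad p_l=\Pr(u\ge v_l),\qquad \gamma_l=\frac{p_l}{1-\delta+\delta p_l}.
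$$

Let $I_{l,t}$ indicate the event $u(c_t)\ge v_l$, so that $u(c_t)=\sum_ld_lI_{l,t}$. The *layered rule* gives each summand its own multiplier:

$$
\lambda_t=\sum_{l=1}^n d_lI_{l,t}z_{l,t},\qquad z_{l,0}=\gamma_l,\qquad
z_{l,t+1}=\begin{cases}\gamma_lz_{l,t}&\text{if }I_{l,t}=1,\\ z_{l,t}/\delta&\text{if }I_{l,t}=0.\end{cases} \tag{6}
$$

A layer shrinks when it is used and grows when it is not. For small $\delta$ we also use the *clipped rule* $\lambda_t=\min\{u(c_t),a\}$.

**Lemma III.4.** *Both rules satisfy $\lambda_t\ge v_1$ and (4) for every cost sequence, and $\mathbb E\sum_tw_tc_t\lambda_t\le\mathbb E[cu]$. Both meet the martingale condition of Lemma III.3. For the clipped rule one can take $G_0=9b/8$. For the layered rule one can take*

$$
G_0\le(2-\delta)b,
$$

*which improves to $G_0\le(1+\frac{1-\delta}4)b$ if $n=2$, and to $G_0=b$ if $n=1$.*

The proof is given in Appendix A.

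*Proof of Theorem III.2.* Platform $i$ uses the better of the two rules, so $G_0\le(1+\kappa_i)b_i$. Lemmas III.3 and III.4 and (3) give

$$
\Pi_i\le\pi_i^{**}+\kappa_i\big(\Delta_i^{**}-1/\mu\big). \tag{7}
$$

A best response costs no more than this strategy. Sum over $i$ and use $\Delta_i^{**}\le\pi_i^{**}$. ∎

### C. Approximation Ratio with Few Private Platforms

**Corollary III.5.** *Suppose that $\mathbb Ec_i\le c_j$ whenever $i$ is private and $j$ is public. Then every profile satisfying (5) for all $i$ has*

$$
\Pi/\pi^{**}\le1+\kappa k/N .
$$

*In particular, with one private platform whose cost takes two values,*

$$
\frac{\Pi}{\pi^{**}}\le1+\frac{\min\{1/2,\ 1-\delta\}}{4N}. \tag{8}
$$

*Proof.* Take $i$ private and $j$ public. We have $b_j=1/a_j$, $S_i=S_j+a_j-a_i$ and $B_i=B_j+b_j-b_i$. By (2) and the AM–GM inequality,

$$
\begin{aligned}
2S_ib_i&=2\,\mathbb E\sqrt{S_i(\mu c_i+B_i)}\le \frac{S_i}{a_j}+(\mu c_j+B_i)a_j\\
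&=2S_jb_j+2-\frac{a_i}{a_j}-b_ia_j\le2S_jb_j .
\end{aligned}
$$

The last step uses $a_ib_i\ge1$. Thus $\Delta_i^{**}\le\Delta_j^{**}$. The private platforms therefore account for at most a fraction $k/N$ of $\sum_i\Delta_i^{**}$, which is at most $\pi^{**}$. Now sum (5). ∎

The ordering of mean costs is the standing assumption of [1, Sec. II-B]. It includes the equal-mean case in which $N/(N-1)$ is proved there. For $N=2$, (8) lowers that bound from $2$ to at most $17/16$ for every $\delta$, and to $1.0125$ at $\delta=0.9$.

### D. Existence of Equilibrium

To ensure that an equilibrium exists, the ISP can use finite menus of rates. A public platform gets $\Lambda_j=\{a_j\}$. A private platform gets $\Lambda_i=\{h_i,2h_i,\dots,J_ih_i\}$. A rate in $\Lambda_i$ is allowed if it leaves a balance of at least $\min\Lambda_i$.

**Proposition III.6.** *For all sufficiently small steps $h_i$ and sufficiently large top rates $J_ih_i$, Theorem III.2 holds with these menus. If the rates are announced after each round, the resulting game has a PPE.*

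The proof is given in Appendix B.

## IV. Trigger-and-Punishment Mechanism without Enforcement

We return to the game of Section II-A. Any positive rate may be chosen, and only the total rate is public.

### A. Punishment Design for Any $\delta$

Fix menus as in Proposition III.6, with steps $h_i$ that are linearly independent over $\mathbb Q$. The total of a profile of menu rates then determines the profile. This device is needed only because individual rates are unobserved.

Let $\sigma$ be a PPE of the quota game with these menus. For a history $\rho$ of that game, let $A_i(\rho)$ be the set of rates that platform $i$ uses with positive probability under $\sigma$ at $\rho$.

**Definition IV.1.** *The trigger mechanism starts in the cooperation state with an empty record.*

- *In the cooperation state with record $\rho$, the platforms follow $\sigma$ at $\rho$. If the total rate lies in the sumset $A_1(\rho)+\dots+A_N(\rho)$, the corresponding profile is appended to $\rho$. Otherwise play moves to punishment at level $R(\rho)$.*
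- *In punishment at level $R$, every platform samples at rate $R$ for one round. If the total is $NR$, cooperation restarts with an empty record. Otherwise play moves to punishment at a level $R^+$ that depends on $R$.*

This is a stick-and-carrot scheme in the sense of Abreu [11], with a stick that grows whenever it is refused.

**Theorem IV.2 (Any $\delta$).** *For every $\delta\in(0,1)$, the levels can be chosen so that Definition IV.1 is a PPE of the original repeated game. No punishment occurs on the equilibrium path, and (5) holds for every platform. Hence $\Pi/\pi^{**}\le1+\kappa$, and Corollary III.5 applies under its assumption on mean costs.*

The proof is given in Appendix C. When $k=0$, the theorem attains the exact social optimum for every $\delta>0$, whereas [1, Prop. III.2] requires a threshold.

Theorem IV.2 provides one good equilibrium and makes no claim about the others. It also relies on two idealizations present in the model of [1]: rates are unbounded, and the total rate is observed exactly.

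### B. Punishment Design for Large $\delta$ Regime

For patient platforms whose rates are metered, the milder punishment used in [1] can give the same bounds.

**Proposition IV.3 (Large $\delta$ Regime).** *Suppose that individual rates are publicly observed. Suppose also that the one-shot Bayesian game has an equilibrium with expected costs $\pi_i^*>\pi_i^{**}$ for all $i$. Then, for all $\delta$ above a threshold $\delta_0<1$ that depends on the instance, (5) holds for all $i$ in a PPE whose only punishment is permanent reversion to that one-shot equilibrium.*

The proof is given in Appendix D.

## V. Efficiency Loss of Arbitrary Non-Monetary Mechanisms

We now consider any *non-monetary mechanism* of the following kind. Between rounds, the ISP and the platforms may exchange messages and randomize. The ISP may restrict the available rates as any function of the past. Costs remain as in (1), and no one observes another party's cost. Within a round, the platforms learn their costs and choose rates simultaneously, with no communication in between. This class includes the mechanisms of [1] and of Sections III and IV.

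For two cost values $H_i>L_i$ of platform $i$, define

$$
g_i=\frac{S_i}{\mu}\left(\frac1{u_i(H_i)}-\frac1{u_i(L_i)}\right)-H_i\big(u_i(L_i)-u_i(H_i)\big).
$$

This is the one-round gain at the optimum from acting as $L_i$ when the true cost is $H_i$. Let $q_i$ be the smaller of the probabilities of these two values. Let $K$ bound every platform's realized one-round cost under the rules $u_j$.

**Proposition V.1.** *Let $P$ be a set of platforms, each with a pair $H_i>L_i$ such that $g_i>0$. Every Nash equilibrium of every non-monetary mechanism satisfies*

$$
\Pi-\pi^{**}\ge\frac{1-\delta}{1+\delta}\sum_{i\in P}\frac{(q_ig_iL_i/H_i)^2}{4K}.
$$

The proof is given in Appendix E. It uses the standard deviation of acting on a fictitious type. Such deviations also give a logarithmic finite-horizon lower bound for transfer-free allocation in [12].

**Theorem V.2 (Worst-Case Loss).** *For all $N\ge2$ and $1\le k\le N$, there is an instance with $k$ private platforms, two-valued private costs and equal mean costs with the following property. For every $\delta\in(0,1)$, every Nash equilibrium of every non-monetary mechanism has*

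$$
\frac{\Pi}{\pi^{**}}\ge1+2\cdot10^{-6}\,\frac{(1-\delta)k}{N}.
$$

The proof is given in Appendix F. On such instances, Corollary III.5 gives the upper bound $1+(1-\delta)k/(4N)$. The dependence on $\delta$, $k$ and $N$ is therefore optimal. We have not optimized the constant in the lower bound.

## VI. Conclusion

For independent costs with known finite distributions, one enforced quota per platform bounds the price of anarchy by $1+\min\{1/8,1-\delta\}$. With escalating punishments, the same efficiency is attained in an equilibrium without enforcement. For equal mean costs, the worst-case excess has order $(1-\delta)k/N$, and no non-monetary mechanism with simultaneous sampling has a smaller order. The best constant remains open, as does the case of costs correlated over time.

## Appendix A. Proof of Lemma III.4

*Lower bound on the rate.* Since $p_1=\gamma_1=1$, we have $z_{1,t}=1$ for all $t$. The layered rule thus satisfies $\lambda_t\ge v_1$.

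*Quota.* Put $M_{l,t}=(1-\delta+\delta p_l)z_{l,t}$. Then $M_{l,0}=p_l$, and in both cases of (6),

$$
M_{l,t}=(1-\delta)I_{l,t}z_{l,t}+\delta M_{l,t+1}. \tag{9}
$$

Iterating gives $\sum_tw_tI_{l,t}z_{l,t}\le p_l$ on every path. Since $\sum_ld_lp_l=a$, (4) follows.

*Sampling cost.* The multiplier $z_{l,t}$ is independent of $c_t$. Hence

$$
\mathbb E[c_tI_{l,t}z_{l,t}]=\mathbb E[c\mid u\ge v_l]\;\mathbb E[I_{l,t}z_{l,t}].
$$

Summing with weights $w_td_l$ gives

$$
\mathbb E\sum_tw_tc_t\lambda_t\le\sum_ld_lp_l\,\mathbb E[c\mid u\ge v_l]=\mathbb E[cu].
$$

*Martingale.* Each $1/z_{l,t}$ is an $(\mathcal F_t)$-martingale, because $p_l/\gamma_l+(1-p_l)\delta=1$. The weights $d_lI_{l,t}/u(c_t)$ sum to one, so convexity of $1/x$ gives

$$
\frac1{\lambda_t}\le\sum_l\frac{d_lI_{l,t}}{u(c_t)^2z_{l,t}}.
$$

Let $e_l=\mathbb E[u^{-2}\mathbf 1\{u\ge v_l\}]$. Then $G_t=\sum_ld_le_l/z_{l,t}$ is a martingale that dominates $\mathbb E[1/\lambda_t\mid\mathcal F_t]$.

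We have $\sum_ld_le_l=b$, $\;e_l\le p_l/v_l^2$, and $1/\gamma_l=1+(1-\delta)(1-p_l)/p_l$. Therefore

$$
G_0\le b+(1-\delta)\sum_{l=2}^n(1-p_l)\frac{v_l-v_{l-1}}{v_l^2}. \tag{10}
$$

The sum in (10) is at most

$$
\sum_{l=2}^n\Pr(u\le v_{l-1})\left(\frac1{v_{l-1}}-\frac1{v_l}\right)=b-\frac1{v_n}<b .
$$

If $n=1$, the sum is empty and $G_0=b$. If $n=2$, the inequality $(v_2-v_1)/v_2^2\le1/(4v_1)$ bounds the sum by $(1-p_2)/(4v_1)\le b/4$.

*Clipped rule.* Its rate lies in $[v_1,a]$ and is at most $u(c_t)$. This proves the first three claims. For all $y>0$,

$$
\max\{1/y,\,1\}\le\frac9{8y}+\frac{y-1}2,
$$

because the two differences are $(2y-1)^2/(8y)$ and $(2y-3)^2/(8y)$. Take $y=u/a$, average, and divide by $a$. This gives $\mathbb E[1/\lambda_t\mid\mathcal F_t]\le9b/8$, so the constant martingale $G_t=9b/8$ works. ∎

## Appendix B. Proof of Proposition III.6

*Guarantee.* A public platform keeps its constant rate, and (7) still applies. For a private platform, choose $h_i<v_1$ and $J_i$ so that

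$$
\max\left\{\frac{h_i}{v_1(v_1-h_i)},\ \frac1{J_ih_i}\right\}\le\frac{\kappa_i}{S_i}.
$$

Take the rule used for (7), and replace $\lambda_t$ by the largest menu rate $\tilde\lambda_t\le\lambda_t$. The new sequence obeys (4), and all its rates are at least $h_i$. Each balance is at least the discounted average of the remaining rates, so it is at least $h_i$. The new rule is therefore allowed.

The sampling cost does not increase, and $1/\tilde\lambda_t\le1/\lambda_t+\kappa_i/S_i$. Applying Lemma III.3 to $G_t+\kappa_i/S_i$ adds at most $\kappa_i/\mu$ to (7). This gives (5).

*Existence.* We use the truncation argument of Fudenberg and Levine [13]. The lowest menu rate is always allowed, and one-round costs are bounded. In a game with a finite horizon, backward induction gives a PPE, since each step is a finite Bayesian game.

There are countably many public histories. Along a subsequence of horizons, the equilibrium probabilities therefore converge at every history and cost value. Discounting and boundedness make the continuation costs converge as well. The one-round optimality inequalities thus hold in the limit.

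Past private costs affect neither future costs nor the others' public strategies. The one-shot deviation principle now shows that the limit is a PPE. ∎

## Appendix C. Proof of Theorem IV.2

*Detection.* Fix a record $\rho$ and a platform $i$. Write $A_j=A_j(\rho)$, and let $Y$ be the sumset of the $A_j$ with $j\ne i$. We claim that $x+Y\subseteq A_i+Y$ implies $x\in A_i$.

For $y\in Y$, write $x+y=s(y)+f(y)$ with $s(y)\in A_i$ and $f(y)\in Y$. For $y,y'\in Y$,

$$
s(y)-s(y')=(y-y')-(f(y)-f(y')).
$$

The left side is an integer multiple of $h_i$, or zero if $i$ is public. The right side is an integer combination of the other steps. Both sides therefore vanish, and $s(y)$ is a constant $s$. Translation by $x-s$ then maps the finite set $Y$ into itself, which forces $x=s$.

Let $\theta(\rho)>0$ be the smallest probability under $\sigma$ of a profile in $\prod_jA_j$. By the claim, any rate outside $A_i$ triggers punishment with probability at least $\theta(\rho)$.

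*Choice of levels.* Let $C$ bound all one-round costs on the menus. Let $c_{\min}$ and $c_{\max}$ be the extreme cost values over all platforms. In punishment at level $R$, whatever rate $\lambda$ a platform chooses, it pays at least

$$
\frac{R}{\mu\lambda}+c_{\min}\lambda\ge2\sqrt{c_{\min}R/\mu}.
$$

Put $\phi(R)=2\delta(1-\delta)\sqrt{c_{\min}R/\mu}$. This function is unbounded, so we can choose levels with

$$
\theta(\rho)\,\phi(R(\rho))\ge C,\qquad \phi(R^+)\ge\frac1R+\frac N\mu+c_{\max}R+C. \tag{11}
$$

The two right sides bound the continuation cost of the prescribed strategy, in cooperation and in punishment at level $R$ respectively, for every current cost.

*Optimality.* Call a choice *irregular* if it lies outside $A_i(\rho)$ in cooperation, or differs from $R$ in punishment. An irregular choice in punishment is detected with certainty. All costs are positive. Counting only the next round, an irregular choice therefore has continuation cost at least the corresponding left side of (11), whatever the platform does later.

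Take any strategy, starting from any public history. Replace it by the prescribed strategy from the moment it would first make an irregular choice. By (11), this does not increase its cost.

The new strategy never makes an irregular choice. It completes the current punishment round, if there is one, and then plays an allowed strategy of the quota game. It cannot improve on the prescribed strategy, because $\sigma$ is a PPE of that game.

Hence Definition IV.1 is a PPE. Its path is that of $\sigma$, which satisfies (5) by Proposition III.6. ∎

## Appendix D. Proof of Proposition IV.3

Put $\varepsilon=1-\delta$, and fix $\eta\in(0,1/2)$, to be chosen below. Constants in $O(\cdot)$ depend only on the instance. The notation $o(\cdot)$ refers to $\varepsilon\to0$ with $\eta$ fixed.

*A quota game with bounded balances.* Public platforms keep their single rate. A private platform gets a finite grid of mesh at most $\varepsilon^2$ on $[v_1/4,\,2v_n]$, including the endpoints. Its balance starts at $a_i$ and evolves by

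$$
m'=\min\{(1+\eta)a_i,\ (m-\varepsilon\lambda)/\delta\}.
$$

A grid rate is allowed if $m'\ge(1-\eta)a_i$. The lowest rate is always allowed, since it is below $m$. As $m\ge\varepsilon\lambda+\delta m'$, the discounted average of future rates is at most the current balance.

One-round costs are at most a constant $C$ independent of $\delta$ and $\eta$. As in Appendix B, this game has a PPE $\sigma$.

*A stopped layered rule.* Suppose that a private platform has balance at least $a_i$. Let it start the layered rule, rounded down to the grid. Let $\tau$ be the first round in which some $z_{l,t}$ lies outside $[1-\eta/2,\,1+\eta/2]$. From round $\tau$ on, it uses the lowest rate.

We have $\gamma_l=1-O(\varepsilon)$. For small $\varepsilon$ and all $t\le\tau$, the quantity $\sum_ld_lM_{l,t}$ therefore lies in $[(1-\eta)a_i,\,(1+\eta)a_i]$. By (9) and induction, the true balance is at least this quantity. The strategy is thus allowed.

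The martingales $1/z_{l,t\wedge\tau}$ start at $1+O(\varepsilon)$ and have increments $O(\varepsilon)$. The Azuma–Hoeffding inequality gives

$$
\Pr(\tau\le\varepsilon^{-3/2})\le2n\exp\big(-\Omega(\eta^2\varepsilon^{-1/2})\big).
$$

Also $\delta^{\varepsilon^{-3/2}}\le\exp(-\varepsilon^{-1/2})$. Hence $\mathbb E\delta^\tau=o(\varepsilon)$.

Rounds from $\tau$ on contribute at most $C\,\mathbb E\delta^\tau$. Earlier rounds are bounded by Lemmas III.3 and III.4 for the unstopped rule, with $S_i$ replaced by $\mu$ plus the others' balances. Rounding adds $O(\varepsilon^2)$.

*Cost at the start.* Initially each balance is $a_j$, so the strategy secures (7) up to $o(\varepsilon)$. For small $\varepsilon$ we have $\kappa_i\ge\varepsilon/4$, and the slack $\kappa_i/\mu$ absorbs this error. Public platforms secure $\pi_j^{**}$. Thus $\sigma$ satisfies (5).

*Cost after any history.* A private platform can first use its lowest rate until its balance reaches $a_i$. Each such round raises the balance by at least $\varepsilon a_i/4$ or brings it to the ceiling. These rounds have total weight at most $4\eta+\varepsilon$. It can then start the stopped rule.

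The others' balances never exceed $(1+\eta)a_j$. So the continuation cost of every platform under $\sigma$ is at most $\pi_i^{**}+O(\eta)+o(1)$, uniformly in the history. Choose $\eta$ so that, for some $\zeta>0$ and all small $\varepsilon$, this is at most $\pi_i^*-\zeta$ for every $i$.

*Incentives.* Let any disallowed rate trigger permanent reversion. Choosing such a rate costs at least $\delta\pi_i^*$. Following $\sigma$ costs at most $\varepsilon C+\delta(\pi_i^*-\zeta)$, which is smaller for small $\varepsilon$. Allowed deviations are unprofitable because $\sigma$ is a PPE, and the reversion phase is itself an equilibrium. The replacement argument of Appendix C completes the proof. ∎

## Appendix E. Proof of Proposition V.1

We may assume $\Pi<\infty$. Put

$$
V=\sum_tw_t^2=\frac{1-\delta}{1+\delta}.
$$

*Incentive constraints.* Fix $i\in P$ and drop its index. Let $Z=\sum_sw_s\pi_s$ be its realized long-term cost. For a fixed round $t$, consider this deviation: if $c_t=H$, behave from then on as if $c_t$ had been $L$. The equilibrium condition gives

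$$
\mathbb E[Z\mid c_t=H]\le\mathbb E[Z\mid c_t=L]+w_t(H-L)\,\mathbb E[\lambda_t\mid c_t=L].
$$

Define $D=H/L-1$ and

$$
\xi_t=q\left(\frac{\mathbf 1\{c_t=H\}}{\Pr(c=H)}-\frac{\mathbf 1\{c_t=L\}}{\Pr(c=L)}\right).
$$

The $\xi_t$ are independent, have mean zero, and satisfy $|\xi_t|\le1$. With $\xi_t^-=\max\{-\xi_t,0\}$, the constraint reads

$$
\mathbb E[\xi_tZ]\le w_tD\,\mathbb E[\xi_t^-c_t\lambda_t].
$$

Multiply by $w_t$ and sum over $t$. For $t>s$, the variable $\xi_t$ is independent of $\pi_s$. Writing $W_s=\sum_{t\le s}w_t\xi_t$, we obtain

$$
\sum_sw_s\,\mathbb E\big[W_s\pi_s-w_sD\,\xi_s^-c_s\lambda_s\big]\le0. \tag{12}
$$

*Reweighting the terms.* Let $\alpha=qg/(2K(1+D)^2)$. In round $s$, assign to each term $F$ of platform $i$ the number $r_F=\alpha W_s$, except that its sampling term gets

$$
r_F=\alpha(W_s-w_sD\xi_s^-).
$$

Do this for every $i\in P$, and put $r_F=0$ for the other platforms. Since $|W_s|\le1$ and $g\le K$, we have $|r_F|\le\alpha(1+D)\le1/2$.

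Let $\sum_F$ run over the terms of round $s$. Adding the multiples $\alpha$ of (12) to $\Pi$ gives

$$
\Pi\ge\sum_sw_s\,\mathbb E\sum_F(1+r_F)F .
$$

Use $x\ge1+\ln x$, and $\ln(1+r)\ge r-r^2$ for $r\ge-1/2$, to get

$$
(1+r_F)F\ge F^{**}\big(1+r_F-r_F^2+\ln(F/F^{**})\big).
$$

Sampling is simultaneous, so Lemma II.1 applies in every round and removes the logarithms. Therefore

$$
\Pi-\pi^{**}\ge\sum_sw_s\,\mathbb E\sum_FF^{**}(r_F-r_F^2). \tag{13}
$$

*Evaluation.* Consider the terms of one platform in $P$. Each $F^{**}$ depends only on the round-$s$ costs, so it is independent of $\xi_t$ for $t<s$. The definition of $g$ then gives

$$
\mathbb E\sum_FF^{**}r_F=\alpha w_sqg .
$$

Moreover, $\sum_FF^{**}\le K$, $\;\mathbb EW_s^2\le V$ and $w_s^2\le V$. Minkowski's inequality gives

$$
\mathbb E\sum_FF^{**}r_F^2\le K\alpha^2\,\mathbb E(|W_s|+Dw_s)^2\le K\alpha^2(1+D)^2V .
$$

This platform thus contributes to (13) at least

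$$
V\big(\alpha qg-K\alpha^2(1+D)^2\big)=\frac{V(qgL/H)^2}{4K}.
$$

Summing over $P$ proves the proposition. ∎

## Appendix F. Proof of Theorem V.2

We choose the optimal rates first and derive the costs from them. Put $S=2(N-1)$. Each private platform uses rates $1$ and $5/4$ with equal probability. Thus $a=9/8$, $b=9/10$ and $\mathbb Eu^{-2}=41/50$. Each public platform uses the rate $u_0$ given by

$$
u_0^{-2}=\frac{41S/50+b}{S+a}\in[0.80,\,0.82].
$$

Define

$$
\mu=S-(k-1)a-(N-k)u_0,\qquad B=(k-1)b+\frac{N-k}{u_0},\qquad\beta=\frac BS .
$$

Since $1\le u_0\le9/8$, we have $\mu>0$. Since $b$ and $1/u_0$ lie in $[0.88,0.92]$, we have $\beta\in[0.44,0.46]$.

Give each private platform the equally likely costs

$$
H=(1-\beta)S/\mu,\qquad L=(16/25-\beta)S/\mu .
$$

Give each public platform their mean, $c_0=(41/50-\beta)S/\mu$.

A private platform has $S_i=S$ and $B_i=B$, so (2) holds with $u_i(H)=1$ and $u_i(L)=5/4$. A public platform has

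$$
\frac{S_j}{u_0^2}-B_j=\frac{S+a-u_0}{u_0^2}-\Big(B+b-\frac1{u_0}\Big)=\frac{41S}{50}-B=\mu c_0,
$$

so (2) holds for it too. By Lemma II.1, these rates are socially optimal.

For each private platform,

$$
q=\frac12,\qquad g=\Big(\frac\beta4-\frac1{20}\Big)\frac S\mu\ge0.06\,\frac S\mu,\qquad \frac LH=\frac{0.64-\beta}{1-\beta}\ge\frac13 .
$$

At the optimum, every rate is at least $1$, every $\mu c_i\lambda_i$ is at most $0.56S$, and

$$
\mu+\sum_j\lambda_j\le S+\frac54+\frac{k-1}8\le\frac{27S}{16}.
$$

By (1), we may take $K=9S/(4\mu)$, and then $\pi^{**}\le NK$. Proposition V.1 gives

$$
\frac{\Pi}{\pi^{**}}-1\ge\frac{1-\delta}{1+\delta}\cdot\frac kN\cdot\frac{(0.01)^2}{4(9/4)^2}\ge2\cdot10^{-6}\,\frac{(1-\delta)k}{N}.\qquad∎
$$
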